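\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\TLag}{\tilde{\mathcal{L}}}
\newcommand{\td}{\tilde{d}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\hlambda}{\hat{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Safety Without Tracking: A Short Analysis of Online Dual Gradient Ascent under Slowly Changing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hamoud, Usmanova and Levy (2025), which states that online dual gradient ascent with two step sizes has zero constraint violation and dynamic regret $\Ord(\sqrt{(V_{f,T}+V_{g,T})T})$. We charge the regret to the distance traveled by the algorithm's own multiplier, and bound that distance by telescoping. Strong concavity of the dual, tracking of the optimal multipliers, dual regret and the division of time into phases are all avoided. The regret bound is proved under the stated assumptions. For safety, the original proof tacitly treats the Lagrangian minimizers as unconstrained. We make this condition explicit, show that the safety claim is false without it, and remove it at the cost of one more oracle call per round.
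\end{abstract}

\section{INTRODUCTION}
In Online Convex Optimization (OCO) with changing constraints, a learner commits to an action before seeing either the loss or the constraint of the round. Most guarantees in this model allow some violation. \citet{HUL}, henceforth HUL, showed that violation can be avoided altogether when the constraint moves by at most $\delta$ per round. Their algorithm tightens the last observed constraint by $\delta$ and takes one dual gradient step. The step size is small if the multiplier goes down and large if it goes up. Their main result (Theorem~3 there) asserts that, for strongly convex losses, this algorithm is safe and has dynamic regret $\Ord(\sqrt{(V_{f,T}+V_{g,T})T})$, where $V_{f,T}$ and $V_{g,T}$ bound the total variation of the losses and of the constraints.

The proof draws on nine lemmas, two corollaries and a separate safety theorem. It derives local strong concavity of the dual from a Hessian formula, uses it to track the optimal multipliers, bounds a dual regret over alternating phases, and transfers the bound to the primal problem through a Lagrangian regret. This leads us to ask:
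\begin{center}
\emph{Does the analysis need to follow the optimal multipliers at all?}
\end{center}
It does not. For the same algorithm and the same step sizes, three observations suffice. \textbf{(i)} The large step does not increase the dual value, as a single test point shows. It must therefore reach the dual maximum or pass it, which gives safety. \textbf{(ii)} Up to the drift of the functions, the regret of a round is at most a constant times the length of the preceding dual step. \textbf{(iii)} The squared step lengths are bounded by terms that telescope up to the drift.

The statement itself needs one correction. The Hessian formula in Appendix~A.3 of HUL holds for unconstrained minimizers of the Lagrangian, whereas their oracle minimizes over a bounded set. If the boundary of that set is active, their algorithm can violate the constraint; Section~\ref{sec:boundary} gives a one-dimensional example. We therefore prove safety under this tacit condition, which we need only at the points where a large step begins. Our regret bound does not use it. Section~\ref{sec:boundary} also adds a safeguard that yields both guarantees without the condition and is never triggered when the condition holds.

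\paragraph{Related Work.}
Work on constrained OCO differs in how much violation it permits. \citet{Mahdavi} bound the signed sum of the constraint values, and \citet{Guo} bound the sum of their positive parts. \citet{Kolev} and \citet{Liu} exploit slow variation of the constraints, but still allow violations in individual rounds. For the zero-violation theorem of HUL, we know of no proof other than the original.

The model, the algorithm, the dual criterion for safety and the safety argument for the small step are due to HUL. Our drift estimate is a version of their Lemma~5, and their Lemma~6 already telescopes the multipliers within one phase. \citet{UL} use small dual steps to preserve feasibility in a static problem over all of $\mathbb{R}^D$, and \citet{Simonetto} studies dual ascent on time-varying problems.

Our tools are classical, and we prove the forms we use. They are the smoothness of the dual of a strongly convex problem \citep{Nesterov}, the bound on dual iterates obtained from a Slater point \citep{NO}, the usual ascent inequality for gradient steps, and the restoration of feasibility by moving toward a Slater point \citep{Robinson}. Primal guarantees for static dual gradient methods are studied by \citet{NP}, and measuring drift in the supremum norm follows \citet{Besbes}. Our contribution is the argument (i)--(iii), together with the treatment of the boundary.

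\section{PROBLEM STATEMENT}
In each round $t\in[T]=\{1,\dots,T\}$ the learner plays $x_t\in\X\subset\mathbb{R}^D$ and then observes $f_t,g_t:\X\to\mathbb{R}$. The learner is \emph{safe} if $g_t(x_t)\le0$ for all $t$. Its dynamic regret is
\[
\Reg_f(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad
x_t^*=\arg\min\{f_t(x):x\in\X,\ g_t(x)\le0\}.
\]

\paragraph{Assumptions.}
We work in the setting of HUL, with the Euclidean norm on $\X$ and the supremum norm $\|\cdot\|_\infty$ on functions over $\X$.
\begin{assumption}\label{as:first}
The set $\X$ is convex and compact, with diameter at most $R$.
\end{assumption}
\begin{assumption}
On $\X$, each $f_t$ is $\mu$-strongly convex, $M_f$-smooth and $L_f$-Lipschitz, and each $g_t$ is convex, $M_g$-smooth and $L_g$-Lipschitz.
\end{assumption}
\begin{assumption}
We have $\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V_{f,T}$ and $\|g_t-g_{t-1}\|_\infty\le\delta$ for $t\ge2$. We set $V_{g,T}=\delta T$.
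\end{assumption}
\begin{assumption}\label{as:last}
For some $G>0$ and every $t$, there is $x_t^0\in\X$ with $g_t(x_t^0)\le-G$.
\end{assumption}
HUL further take $\delta=o(T^{-\alpha})$ with $\alpha>0$. We keep only its consequence for large $T$ that
\[
\delta\le G/3,
\]
and assume this throughout. It is no restriction for the regret: if $\delta>G/3$, any sequence of actions has $\Reg_f(T)\le L_fRT\le L_fR\sqrt{3V_{g,T}T/G}$.

\paragraph{Notation and Definitions.}
Write $[s]_+=\max\{s,0\}$ and $\tg_t=g_t+\delta$. Then $\tg_t(x_t^0)\le-H$, where $H=2G/3$. For $\lambda\ge0$ let
\[
\TLag_t(x,\lambda)=f_t(x)+\lambda\tg_t(x),\qquad
\td_t(\lambda)=\min_{x\in\X}\TLag_t(x,\lambda),\qquad
h_t(\lambda)=\tg_t(x^*_{t,\lambda}),
\]
where $x^*_{t,\lambda}$ is the unique minimizer. Computing it is one call to the \emph{weak oracle} of HUL, and $h_t$ is what they denote by $\nabla\td_t$. Their constants and their two step sizes $a,b$ are
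\[
\hlambda=\frac{L_fR}{G},\qquad
\mu_d=\frac{G^2}{4R^2(M_f+\hlambda M_g)},\qquad
a=\frac{\mu}{L_g^2},\qquad b=\frac{2}{\mu_d}.
\]
We put $c=\max\{a,b\}$. The notation $\Ord(\cdot)$ hides only factors depending on $R,G,\mu,L_f,L_g,M_f,M_g$.

\paragraph{Preliminaries.}
The following standard facts concern a single round.
\begin{lemma}\label{lem:basic}
For all $t\in[T]$, $x\in\X$ and $\lambda,\lambda'\ge0$,
\begin{align}
\TLag_t(x,\lambda)-\td_t(\lambda)&\ge\tfrac a2\big(\tg_t(x)-h_t(\lambda)\big)^2,\label{eq:growth}\\
\td_t(\lambda')-\td_t(\lambda)&\ge(\lambda'-\lambda)h_t(\lambda')+\tfrac a2\big(h_t(\lambda')-h_t(\lambda)\big)^2,\label{eq:ascent}\\
\lambda\big(h_t(\lambda)+H\big)&\le L_fR.\label{eq:slater}
\end{align}
Moreover, $h_t$ is non-increasing and $(1/a)$-Lipschitz.
\end{lemma}
\begin{proof}
By strong convexity, the left side of \eqref{eq:growth} is at least $\frac\mu2\|x-x^*_{t,\lambda}\|^2$. Since $\tg_t$ is $L_g$-Lipschitz, \eqref{eq:growth} follows. Taking $x=x^*_{t,\lambda'}$ gives \eqref{eq:ascent}. Adding \eqref{eq:ascent} to its copy with $\lambda,\lambda'$ exchanged gives
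$a(h_t(\lambda')-h_t(\lambda))^2\le-(\lambda'-\lambda)(h_t(\lambda')-h_t(\lambda))$,
which implies the last claim. Finally, $\td_t(\lambda)\le f_t(x_t^0)-\lambda H$, so the left side of \eqref{eq:slater} is at most $f_t(x_t^0)-f_t(x^*_{t,\lambda})\le L_fR$.
\end{proof}

\section{OUR APPROACH}
\subsection{The Algorithm}
We analyze Algorithm~2 of HUL without change. It is warm-started at a primal-dual solution $(x_1,\lambda_1)$ of $\min\{f_1(x):x\in\X,\ \tg_1(x)\le0\}$, as specified in their Appendix~C.6.\footnote{Playing another known safe point in round 1, with the same $\lambda_1$, changes the regret by at most $L_fR$ and affects nothing else.} Thus
\begin{equation}\label{eq:warm}
x_1=x^*_{1,\lambda_1},\qquad h_1(\lambda_1)\le0,\qquad \lambda_1h_1(\lambda_1)=0,\qquad
f_1(x_1)=\td_1(\lambda_1)=\max_{\lambda\ge0}\td_1(\lambda).
\end{equation}
After each round $t\in[T]$ it computes $p_t=h_t(\lambda_t)$ and sets
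\begin{equation}\label{eq:alg}
\lambda_{t+1}=
\begin{cases}
[\lambda_t+ap_t]_+&\text{if }p_t\le0\quad(\text{a \emph{safe step}}),\\
\lambda_t+bp_t&\text{if }p_t>0\quad(\text{a \emph{danger step}}),
\end{cases}
\qquad x_{t+1}=x^*_{t,\lambda_{t+1}}.
\end{equation}
We record the step, the tightened constraint value after it, and the gain in dual value:
\[
\Delta_t=\lambda_{t+1}-\lambda_t,\qquad
q_t=h_t(\lambda_{t+1})=\tg_t(x_{t+1}),\qquad
\Gamma_t=\td_t(\lambda_{t+1})-\td_t(\lambda_t).
\]
In this notation, \eqref{eq:ascent} reads
\begin{equation}\label{eq:gain}
\Gamma_t\ge\Delta_tq_t+\tfrac a2(q_t-p_t)^2.
\end{equation}

\subsection{Safety Guarantees}
Call a danger step \emph{unconstrained} if
\[
\nabla_x\TLag_t(x^*_{t,\lambda_t},\lambda_t)=0.
\]
This is the tacit condition discussed in the introduction. It holds whenever $x^*_{t,\lambda_t}$ lies in the interior of $\X$.

\begin{theorem}\label{thm:safe}
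Every safe step and every unconstrained danger step has $q_t\le0$. Hence the algorithm is safe if all its danger steps are unconstrained.
\end{theorem}
\begin{proof}
The second claim follows from the first, because $g_1(x_1)\le0$ and $g_{t+1}(x_{t+1})\le\tg_t(x_{t+1})=q_t$.

\smallskip\noindent\textbf{Safe steps.}
Here $ap_t\le\Delta_t\le0$, so $q_t\le p_t+|\Delta_t|/a\le0$ by Lemma~\ref{lem:basic}.

\smallskip\noindent\textbf{Danger steps.}
Here $\Delta_t=bp_t>0$, so by \eqref{eq:gain} it suffices to show $\Gamma_t\le0$. Since $p_t>0$, \eqref{eq:slater} gives $\lambda_t\le\frac32\hlambda$. The smoothness constant $M=M_f+\lambda_tM_g$ of $\TLag_t(\cdot,\lambda_t)$ therefore satisfies
\[
2MR^2\le3R^2(M_f+\hlambda M_g)=\tfrac38bG^2\le bH^2.
\]
Take the test point $z=(1-\theta)x^*_{t,\lambda_t}+\theta x_t^0\in\X$, where $\theta=2p_t/(2p_t+H)$. By convexity,
\[
\tg_t(z)\le(1-\theta)p_t-\theta H=-\tfrac12\theta H.
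\]
By smoothness, the vanishing gradient at $x^*_{t,\lambda_t}$, and $\theta H\le2p_t$,
\[
\TLag_t(z,\lambda_t)-\td_t(\lambda_t)\le\tfrac12M\theta^2R^2\le\tfrac14b\theta^2H^2\le\tfrac12\Delta_t\theta H.
\]
Hence $\td_t(\lambda_{t+1})\le\TLag_t(z,\lambda_t)+\Delta_t\tg_t(z)\le\td_t(\lambda_t)$.
\end{proof}

\subsection{Bounding the Regret}
The lemmas of this subsection do not assume that danger steps are unconstrained. With the convention $f_0=f_1$, define
\[
\Lambda=\tfrac32\hlambda+bL_gR,\qquad
\eps_t=\|f_t-f_{t-1}\|_\infty+\Lambda\delta,\qquad
E=\sum_{t=1}^T\eps_t\le V_{f,T}+\Lambda V_{g,T}.
\]
For $t\ge2$ and $0\le\lambda\le\Lambda$, consecutive Lagrangians differ by at most $\eps_t$, and hence so do their minima:
\begin{equation}\label{eq:drift}
\|\TLag_t(\cdot,\lambda)-\TLag_{t-1}(\cdot,\lambda)\|_\infty\le\eps_t,\qquad
|\td_t(\lambda)-\td_{t-1}(\lambda)|\le\eps_t.
\end{equation}

\begin{lemma}\label{lem:iter}
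All of $\lambda_1,\dots,\lambda_{T+1}$ lie in $[0,\Lambda]$, and $|p_t-q_{t-1}|\le\eta_t:=\delta+2\sqrt{\eps_t/a}$ for $2\le t\le T$.
\end{lemma}
\begin{proof}
By \eqref{eq:slater} and \eqref{eq:warm}, $\lambda_1\le\frac32\hlambda$. The multiplier increases only in a danger step, where $\lambda_t\le\frac32\hlambda$ by \eqref{eq:slater} and $p_t\le\tg_t(x_t^0)+L_gR\le L_gR$. This proves the first claim. Since $x_t$ minimizes $\TLag_{t-1}(\cdot,\lambda_t)$, \eqref{eq:drift} gives $\TLag_t(x_t,\lambda_t)-\td_t(\lambda_t)\le2\eps_t$. Then $|\tg_t(x_t)-p_t|\le2\sqrt{\eps_t/a}$ by \eqref{eq:growth}, while $|\tg_t(x_t)-q_{t-1}|\le\delta$.
\end{proof}

We now charge the regret to the movement of the multiplier.

\begin{lemma}\label{lem:regret}
$\displaystyle\Reg_f(T)\le2E+\frac\Lambda a\sum_{t=1}^T|\Delta_t|$.
\end{lemma}
\begin{proof}
For every $t$ we have $\td_t(\lambda_t)\le\TLag_t(x_t^*,\lambda_t)\le f_t(x_t^*)+\Lambda\delta$. By \eqref{eq:warm}, round 1 thus contributes at most $\eps_1$. For $t\ge2$, \eqref{eq:drift} gives
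\[
f_{t-1}(x_t)+\lambda_tq_{t-1}=\td_{t-1}(\lambda_t)\le f_t(x_t^*)+\Lambda\delta+\eps_t,
\]
so $f_t(x_t)-f_t(x_t^*)\le2\eps_t-\lambda_tq_{t-1}$. It remains to check that $q_t\ge-|\Delta_t|/a$ whenever $\lambda_{t+1}>0$. In a safe step the projection is then inactive, and monotonicity gives $q_t\ge p_t=\Delta_t/a$. In a danger step the Lipschitz bound gives $q_t\ge p_t-\Delta_t/a\ge-\Delta_t/a$.
\end{proof}

For a run in which every $q_t\le0$, the movement is bounded at once. Lemma~\ref{lem:iter} shows that each upward step is at most $b\eta_t$. The multiplier stays nonnegative, so $\sum_t|\Delta_t|\le\lambda_1+2b\sum_{t\ge2}\eta_t$. By Cauchy--Schwarz, this already gives the desired regret up to an additive constant. The next lemma removes that constant and covers every run.

\begin{lemma}\label{lem:move}
$\displaystyle\sum_{t=1}^T|\Delta_t|\le\frac{c^2}{a}\Big(4V_{g,T}+10\sqrt{ET/a}\Big)$.
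\end{lemma}
\begin{proof}
Let $u_t=[p_t]_+$ and $v_t=[q_t]_+$. We claim that every step satisfies
\begin{equation}\label{eq:key}
\frac{\Delta_t^2}{2c}\le\Gamma_t+\frac{bc}{a}\,(u_t^2-v_t^2).
\end{equation}

\noindent\textbf{Safe steps.}
Here $u_t=v_t=0$ by Theorem~\ref{thm:safe}. Minimizing the right side of \eqref{eq:gain} over $q_t$ and using $ap_t\le\Delta_t\le0$, we get
$\Gamma_t\ge\Delta_tp_t-\Delta_t^2/(2a)\ge\Delta_t^2/(2a)$.

\smallskip\noindent\textbf{Danger steps.}
By \eqref{eq:gain}, $\Delta_t^2/b=\Delta_tp_t\le\Gamma_t+\Delta_t(p_t-q_t)$. If $q_t\ge0$, then $0\le q_t\le p_t$, and the last term is $bp_t(p_t-q_t)\le b(u_t^2-v_t^2)$. If $q_t<0$, the Lipschitz bound shows that it is at most $\Delta_t^2/a=(b^2/a)(u_t^2-v_t^2)$. This proves \eqref{eq:key}.

\smallskip\noindent\textbf{Summing over the rounds.}
By \eqref{eq:drift} and \eqref{eq:warm}, $\td_T(\lambda_{T+1})\le\td_1(\lambda_{T+1})+E\le\td_1(\lambda_1)+E$. Therefore
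\[
\sum_{t=1}^T\Gamma_t=\td_T(\lambda_{T+1})-\td_1(\lambda_1)+\sum_{t=2}^T\big(\td_{t-1}(\lambda_t)-\td_t(\lambda_t)\big)\le2E.
\]
Next, $u_1=0$ and $bu_t\le|\Delta_t|$, while $u_t-v_{t-1}\le\eta_t$ by Lemma~\ref{lem:iter}. Therefore
\[
\sum_{t=1}^T(u_t^2-v_t^2)\le\sum_{t=2}^T(u_t^2-v_{t-1}^2)\le\sum_{t=2}^T2u_t(u_t-v_{t-1})\le\frac2b\sum_{t=2}^T|\Delta_t|\eta_t.
\]
Put $S=(\sum_{t}\Delta_t^2)^{1/2}$ and $N=(\sum_{t\ge2}\eta_t^2)^{1/2}\le\delta\sqrt T+2\sqrt{E/a}$. Summing \eqref{eq:key} and applying Cauchy--Schwarz gives $S^2\le4cE+(4c^2/a)NS$. Since $a\le c$, it follows that
\[
S\le2\sqrt{cE}+\frac{4c^2}{a}N\le\frac{c^2}{a}\Big(4\delta\sqrt T+10\sqrt{E/a}\Big).
\]
The lemma follows from $\sum_t|\Delta_t|\le S\sqrt T$.
\end{proof}

We can now state and prove Theorem~3 of HUL, with the condition for safety made explicit.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:first}--\ref{as:last}, the algorithm \eqref{eq:warm}--\eqref{eq:alg}, with step sizes $\mu/L_g^2$ and $2/\mu_d$, satisfies
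\[
\Reg_f(T)=\Ord\Big(\sqrt{(V_{f,T}+V_{g,T})T}\Big).
\]
If $\delta\le G/3$ and its danger steps are unconstrained, it also satisfies $g_t(x_t)\le0$ for all $t\in[T]$.
\end{theorem}
\begin{proof}
Safety is Theorem~\ref{thm:safe}. Let $V=V_{f,T}+V_{g,T}$, so that $E=\Ord(V)$. Lemmas~\ref{lem:regret} and~\ref{lem:move} give
\[
\Reg_f(T)\le2E+\frac{\Lambda c^2}{a^2}\Big(4V_{g,T}+10\sqrt{ET/a}\Big)=\Ord\big(V+\sqrt{VT}\big),
\]
which is $\Ord(\sqrt{VT})$ when $V\le T$. When $V>T$ or $\delta>G/3$, the trivial bound $L_fRT$ suffices.
\end{proof}

As $\mu\to0$, the coefficient of $\sqrt{VT}$ above is of order $\mu^{-5/2}$. This is the same order as in the bound that HUL use for their extension to convex losses.

\section{EXTENSION TO AN ACTIVE BOUNDARY}\label{sec:boundary}
\paragraph{A Counterexample.}
The condition on danger steps cannot be dropped for the unmodified algorithm. Let $T\ge3$, $\X=[-1,1]$, and
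\[
g_t(x)=x^2-0.999\quad(t\ge1),\qquad f_1(x)=\tfrac12x^2,\qquad f_t(x)=\tfrac12(x-2)^2\quad(t\ge2).
\]
All the assumptions stated by HUL hold, with $\delta=0$, $V_{f,T}=4$, $R=2$, $\mu=M_f=1$, $L_f=3$, $L_g=M_g=2$ and $G=0.999$. The feasible set even lies in the interior of $\X$. The large step size is $b=32(1+12/G)/G^2<500$.

The warm start is $(x_1,\lambda_1)=(0,0)$, and $\lambda_2=0$. In round 2 the oracle returns $x^*_{2,0}=1$, so $p_2=0.001$ and $\lambda_3=bp_2<1/2$. Consequently
\[
x_3=\min\Big\{1,\frac{2}{1+2\lambda_3}\Big\}=1,\qquad g_3(x_3)=0.001>0.
\]
Here $\td_2$ is affine on $[0,1/2]$, so the strong concavity asserted in Lemma~2 of HUL fails as well.

\paragraph{A Safeguard.}
The learner knows $q_t$ before round $t+1$, so it can detect this situation. Keep the recursion \eqref{eq:alg}, and play $x_{t+1}$ as before if $q_t\le0$. If $q_t>0$, call the weak oracle once more, at $\lambda=3\hlambda$, and play
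\[
\bar x_{t+1}=(1-\theta_t)x_{t+1}+\theta_tx^*_{t,3\hlambda},\qquad \theta_t=\frac{q_t}{q_t+G/3}.
\]
By Theorem~\ref{thm:safe}, this changes nothing on a run whose danger steps are unconstrained.

\begin{corollary}
Under Assumptions~\ref{as:first}--\ref{as:last} with $\delta\le G/3$, and with no condition on the danger steps, the safeguarded algorithm is safe and has regret $\Ord(\sqrt{(V_{f,T}+V_{g,T})T})$.
\end{corollary}
\begin{proof}
If $q_t\le0$, then $g_{t+1}(x_{t+1})\le0$ as before. Suppose $q_t>0$. By \eqref{eq:slater}, $h_t(3\hlambda)\le G/3-H=-G/3$, so
\[
g_{t+1}(\bar x_{t+1})\le\tg_t(\bar x_{t+1})\le(1-\theta_t)q_t-\theta_tG/3=0.
\]
By Theorem~\ref{thm:safe} the step is a danger step, so $q_t\le p_t=\Delta_t/b$. Playing $\bar x_{t+1}$ in place of $x_{t+1}$ therefore costs at most $L_fR\theta_t\le3\hlambda q_t\le3\hlambda\Delta_t/b$. Thus Lemma~\ref{lem:regret} holds with $\Lambda/a+3\hlambda/b$ in place of $\Lambda/a$. The dual recursion is unchanged, so Lemma~\ref{lem:move} still holds, and we conclude as in Theorem~\ref{thm:main}.
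\end{proof}

\section{CONCLUSION}
The guarantees of safe online dual gradient ascent follow from one test point and one telescoping inequality, with no reference to an optimal multiplier after the warm start. The proof also separates the roles of the assumptions. Smoothness, the particular value $2/\mu_d$ and the inactivity of the boundary serve only to make the danger step safe. The regret analysis holds for any fixed $b>0$.

\end{document}
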